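# Tight Bounds for Binary Partitions by the Largest Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

`LargestClassAlone` (`LCA`) splits a nominal attribute by sorting its values according to the share of the most frequent class and taking the best cut. Laber, Molinaro and Mello Pereira bounded its approximation ratio by $2$ for the Gini impurity, by $3$ for Entropy, and by $3+\sqrt3$ for a class $\mathcal C$ of measures that contains both. They left open whether the bound for Gini is tight.

We determine all three constants. The worst-case ratio of `LCA` is exactly $3/2$ for Gini and exactly $\ln 27/\ln(27/4)\approx1.726$ for Entropy, and its supremum over $\mathcal C$ is exactly $2$. The bad examples have only three classes. For Gini and Entropy they also show that no method that sorts along a single direction chosen from the class totals has a better ratio.

## 1 Introduction

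To branch on a nominal attribute, a decision tree inducer must divide its values into two groups of small impurity. With two classes it suffices to sort the values by the share of one class and try every cut [1]. With more classes one can still sort by the share of the largest class. This is the `LCA` procedure of Laber, Molinaro and Mello Pereira [5], which takes $O(nk+n\log n)$ time for $n$ values and $k$ classes. Here we find out exactly how much it can lose.

### 1.1 Problem Description

An instance is a collection $V$ of $n\ge2$ non-null vectors in $\mathbb Z_+^k$, each listing the class counts of one attribute value. We write $|\mathbf v|$ for the $\ell_1$ norm and $\|\mathbf v\|$ for the $\ell_2$ norm. The class $\mathcal C$ of [5] consists of the measures
$$I(\mathbf v)=|\mathbf v|\sum_i f(v_i/|\mathbf v|),$$
where $f$ is strictly concave on $[0,1]$, $f(0)=f(1)=0$, and
$$f(p)\le \tfrac pq f(q)+q f(\tfrac pq)\qquad(0<p\le q\le1).\tag{P3}$$
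Gini corresponds to $f(p)=p(1-p)$ and Entropy to $f(p)=-p\ln p$.

The impurity of a set of vectors is that of its sum, and $\mathsf{opt}(V)$ is the minimum of $I(L)+I(R)$ over the partitions $(L,R)$ of $V$. For a non-constant $\mathbf d\in\mathbb R^k$, algorithm $\mathcal B_{\mathbf d}$ sorts $V$ by the score $\mathbf d\cdot\mathbf v/|\mathbf v|$ and returns the best of the $n-1$ cuts. `LCA` is $\mathcal B_{\mathbf e_1}$, where class 1 is a largest class.

### 1.2 Our Results

Let $\rho=\ln27/\ln(27/4)=1.72598\ldots$ We obtain the following worst-case ratios for `LCA`, taken over all $n$ and $k$.

| Impurity | Upper bound in [5] | Exact value |
|---|---|---|
| Gini | $2$ | $3/2$ |
| Entropy | $3$ | $\rho$ |
| Supremum over $\mathcal C$ | $3+\sqrt3$ | $2$ |

Section 3 gives the examples. For Gini, the worst ratio reported in [5] was $4/3$. Our examples for Gini and Entropy work against every $\mathcal B_{\mathbf d}$ whose direction depends only on the class totals and the measure, so `LCA` is optimal in this family.

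Sections 4 and 5 prove the matching upper bounds. In particular, `LCA` attains on all of $\mathcal C$ the factor $2$ that [5] proves for `Hypercube Cover`, which tries $2^k$ directions.

The analysis in [5] considers the cut that is best after all classes but the first are merged. An example in that paper shows that this cut can lose a factor $2$ for Gini. To do better we analyze a random cut, and we let the predicted class distributions vary with its position.

### 1.3 Related Work

The two-class algorithm is due to Breiman et al. [1], and Coppersmith, Hong and Hosking [4] study heuristics for more classes. Cicalese and Laber [3] extend the technique of [5] to multiway partitions and obtain a linear-time 3-approximation for Gini. Laber and Murtinho [6] derive an approximation scheme for Gini, with a fixed number of groups, from algorithms for $k$-means. That scheme is not a single sort, so our lower bounds do not apply to it. Nguyen, Le and Nguyen [7] use bounds in the style of Fano's inequality to obtain a 2-approximation for Gini. We know of no improvement on the bounds of [5] for `LCA`.

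We borrow several tools. Lemma 2.1 is essentially from [5]. Viewing impurity as the loss of a best prediction is classical, see Chou [2]. Bounding it through the number of misplaced examples is the idea behind Fano's inequality, and random thresholds are a standard rounding device.

## 2 Preliminaries

Every $I\in\mathcal C$ is non-negative, homogeneous and concave. Hence it is superadditive and nondecreasing in each coordinate. Merging two classes does not increase it. For a concatenation of two vectors, the *subsystem property* [5, Lemma 2.5] states that
$$I(\mathbf p,\mathbf q)\le I(|\mathbf p|,|\mathbf q|)+I(\mathbf p)+I(\mathbf q).$$
If the entries of $\mathbf p$ are at most $a$ and $a\le|\mathbf p|\le2a$, then $(a,|\mathbf p|-a)$ majorizes $\mathbf p$, so
$$I(\mathbf p)\ge I(a,|\mathbf p|-a).\tag{2.1}$$

In the upper bounds we allow real entries. The *share* of $\mathbf v$ is $v_1/|\mathbf v|$. A *threshold partition* has a high side and a low side, one possibly empty, with every share on the high side larger than every share on the low side. Let $\mathsf{thr}(V)$ be the minimum impurity of a threshold partition. However ties are broken, the impurity obtained by `LCA` is at most $\mathsf{thr}(V)$. Adding a vector to $V$ cannot decrease $\mathsf{thr}(V)$.

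Fix any partition $(L,R)$. Replace each class $i\ge2$ by two classes, one for its examples in $L$ and one for those in $R$. This preserves the shares and $I(L)+I(R)$, and it does not decrease $\mathsf{thr}(V)$. So we may assume that $L$ sums to $(x,\mathbf p,\mathbf 0)$ and $R$ sums to $(y,\mathbf 0,\mathbf q)$. Put
$$a=x+y,\qquad b=|\mathbf p|,\qquad c=|\mathbf q|,\qquad I^*=I(x,\mathbf p)+I(y,\mathbf q).$$
All entries of $\mathbf p$ and $\mathbf q$ are at most $a$. Our task is to bound $\mathsf{thr}(V)$ in terms of $I^*$.

**Lemma 2.1.** *Whether or not class 1 is largest,*
$$\mathsf{thr}(V)\le\min\{I(a,\mathbf p,\mathbf q),\ I(x,b)+I(y,c)+I(\mathbf p,\mathbf q)\}.$$

*Proof.* The first bound comes from leaving one side empty. For the second, merge all classes but the first. Some cut of the sorted order is optimal for this two-class instance [1, Theorem 4.5], and by concavity it need not separate equal shares. Its two-class impurity is at most $I(x,b)+I(y,c)$. By the subsystem property and superadditivity, restoring the classes adds at most $I(\mathbf p,\mathbf q)$. □

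## 3 Lower Bounds

**Theorem 3.1.** *Let $I$ be Gini or Entropy, and let $\varepsilon>0$. There is an $M$ such that, for every non-constant $\mathbf d\in\mathbb R^3$, some instance with class totals $(M,M,M)$ gives $\mathcal B_{\mathbf d}$ a ratio of at least $I(1,1,1)/I(1,2)-\varepsilon$. This quotient equals $3/2$ for Gini and $\rho$ for Entropy.*

*Proof.* After permuting the classes and applying an affine map to the scores, we have $\mathbf d=(1,\theta,0)$ with $0\le\theta\le1/2$. Put $x(r)=(r-\theta)/(1-r)$ and $y(r)=r/(1-r)$. Both $(x(r),1,0)$ and $(y(r),0,1)$ have score $r$. At $r_0=(1+\theta)/3\in[\theta,1/2]$ these two vectors sum to $(1,1,1)$.

Take a large integer $J$. For $j=1,\dots,J$, let $r_j=r_0+j/J^2$ and include the vectors $J^3(x(r_j),1,0)$ and $J^3(y(r_j),0,1)$, rounded to integers. Rounding changes the scores by $O(J^{-3})$, so the pairs are sorted by $j$. One more vector, of size $O(J^3)$, makes all class totals equal to $M=J^4+CJ^3$ for an absolute constant $C$.

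Every prefix of the order sums to $jJ^3(1,1,1)+O(J^3)$ for some $j$. Thus every cut has impurity $J^4(I(1,1,1)-o(1))$. Separating the two types of vectors gives
$$J^4\big(I(x(r_0),1)+I(y(r_0),1)+o(1)\big)\le J^4\big(I(1,2)+o(1)\big).$$
All estimates are uniform in $\theta$. □

For $\mathbf d=\mathbf e_1$, one extra example makes class 1 strictly largest without affecting the estimates.

**Theorem 3.2.** *For every $\varepsilon>0$ there are a measure in $\mathcal C$ and an instance with three vectors and three classes on which `LCA` has ratio at least $2-\varepsilon$.*

*Proof.* Let $f(p)=p-p^{m+1}$ with $m=J^2$. Property (P3) follows from $1-\alpha\beta\le(1-\alpha)+(1-\beta)$ on $[0,1]^2$. Take, in sorted order,
$$\mathbf v_1=(J^3,0,J^2),\qquad \mathbf v_2=(1,J^3,0),\qquad \mathbf v_3=(0,0,J^2).$$
In each of $\mathbf v_1$, $\mathbf v_2+\mathbf v_3$ and $\mathbf v_1+\mathbf v_2$, no class has proportion above $J/(J+1)$. The impurity of each is therefore $1-o(1)$ times its size, and both cuts cost $(2-o(1))J^3$. On the other hand, $I(\mathbf v_2)+I(\mathbf v_1+\mathbf v_3)\le(m+1)+J^3+2J^2$. □

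## 4 A Tight Bound for Impurity Measures in $\mathcal C$

**Theorem 4.1.** *`LCA` is a 2-approximation for every $I\in\mathcal C$.*

*Proof.* For $r\ge1$ let $\gamma(r)=rf(1/r)$, so that $I(\mathbf v)=\sum_i v_i\gamma(|\mathbf v|/v_i)$, with zero entries omitted. The function $\gamma$ is concave and non-negative, hence nondecreasing, and $\gamma(1)=0$. By (P3) and concavity,
$$\gamma(rr')\le\gamma(r)+\gamma(r'),\qquad \gamma(1+\alpha)\le\max\{1,\alpha/\beta\}\,\gamma(1+\beta).\tag{4.1}$$
The function $\varphi(r,s)=r\gamma(1+s/r)=(r+s)f(r/(r+s))$ is concave and nondecreasing in both arguments.

Assume $b\le c$. If $b=0$, Lemma 2.1 gives $\mathsf{thr}(V)\le I(y,c)+I(\mathbf q)\le2I^*$. Otherwise put $n_L=x+b$, $n_R=y+c$ and
$$D_L=\sum_i p_i\Big[\gamma\Big(\frac{b+c}{p_i}\Big)+\gamma\Big(\frac{n_L}b\Big)-2\gamma\Big(\frac{n_L}{p_i}\Big)\Big],$$
and define $D_R$ symmetrically. The second bound of Lemma 2.1 is at most $2I^*$ exactly when
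$$D_L+D_R\le\varphi(x,b)+\varphi(y,c).\tag{4.2}$$

**Case 1: $b,c\le2a$ and $|b-c|\le a$.** We do not use $b\le c$ in this case. Let $\theta=\min\{1,(x+b-p_i)/c\}$. Since $2n_L/p_i-n_L/b\ge(b+\theta c)/p_i$, concavity and (4.1) give
$$2\gamma\Big(\frac{n_L}{p_i}\Big)-\gamma\Big(\frac{n_L}b\Big)\ge\theta\gamma\Big(\frac{b+c}{p_i}\Big)+(1-\theta)\gamma\Big(\frac b{p_i}\Big)\ge\gamma\Big(\frac{b+c}{p_i}\Big)-(1-\theta)\gamma\Big(1+\frac cb\Big).$$
Hence $D_L+D_R$ is at most
$$\frac{\gamma(1+c/b)}c\sum_i p_i(c-x-b+p_i)^+\;+\;\frac{\gamma(1+b/c)}b\sum_i q_i(b-y-c+q_i)^+.\tag{4.3}$$
This is convex in $(x,y)$, while the right side of (4.2) is concave. By symmetry it suffices to bound (4.3) by $\varphi(a,b)$ at $(x,y)=(a,0)$.

If $c\le a$, the first term vanishes and the second is at most $\varphi(c,b)\le\varphi(a,b)$. Otherwise put $d=c-a$, $e=(b-a)^+$ and $\Gamma=\gamma(1+b/a)$. By convexity the sums are largest for $\mathbf q=(a,d)$ and $\mathbf p=(b-e,e)$. So the second term is at most $\Gamma(a-d(a-e)/b)$, and it remains to bound the first by $\Gamma d(a-e)/b$.

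By (4.1), $\gamma(1+c/b)/c\le\Gamma\max\{1/c,a/b^2\}$. If $b\le a$, this maximum is $a/b^2$ and the first sum is at most $bd$. If $b>a$, the first sum is at most $a(d-e)^+\le d(a-e)$. It vanishes unless $c>b$, and then the maximum is at most $1/b$. The required bound follows in both situations.

**Case 2: $b\le a$ and $c>a+b$.** By (4.1), $D_L\le b\,\gamma(\max\{1,(b+c)/n_L\})$. If $y\ge b$, then $D_R\le0$ and $D_L\le\varphi(b,c)\le\varphi(y,c)$, which gives (4.2).

Let $y<b$. Then $n_L>a$, so $(b+c)/n_L\le1+(c-x)/a=n_R/a$ and $D_L\le a\gamma(n_R/a)$. For each $i$,
$$\frac{n_R}c\le1+\frac ba\le\frac{n_R}a\le\frac{n_R}{q_i}\le\frac{b+c}{q_i}.$$
The last of the four gaps in this chain is $(b-y)/q_i$, which is at most the sum of the first and the third. By concavity the same holds for the increments of $\gamma$ over these gaps. Thus each bracket in $D_R$ is at most $\gamma(1+b/a)-\gamma(n_R/a)\le0$. As $c\ge a$,
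$$D_L+D_R\le\varphi(a,b)\le\varphi(x,b)+\varphi(y,b)\le\varphi(x,b)+\varphi(y,c).$$

**Case 3: $b>a$ and $c>2a$.** We show that $I(a,\mathbf p,\mathbf q)\le2I^*$. By concavity it suffices to take $x=a$ or $x=0$.

Suppose first that no class has proportion above $\max\{n_L,n_R\}/(n_L+n_R)$ in its side. Then (2.1) gives $I^*\ge I(n_L,n_R)$, and the subsystem property finishes the proof. This covers $x=a$. With $e=b-a$, it also covers $x=0$ when $ec\ge a^2$.

Finally let $x=0$ and $ec<a^2$, and put $m=a+c$ and $\Gamma=\gamma(m/a)$. Apply the first part of (4.1) to the classes of $\mathbf p$ and the second part to the others:
$$I(a,\mathbf p,\mathbf q)\le I(\mathbf p)+b\gamma(1+m/b)+(1+b/c)\,I(a,\mathbf q).$$
We have $I(a,\mathbf q)\ge m\Gamma$. By (2.1) and (4.1), also $b\gamma(1+m/b)\le am\Gamma/c$ and $I(\mathbf p)\ge I(a,e)\ge(ae/c+e)\Gamma=em\Gamma/c$. Therefore
$$2I^*-I(a,\mathbf p,\mathbf q)\ge(c-b+e-a)\,m\Gamma/c=(c-2a)\,m\Gamma/c\ge0.\qquad\square$$

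## 5 Exact Ratios for Gini and Entropy

We may assume $x,y,b,c>0$. Indeed, we can add to each side a vector with mass $\varepsilon$ in class 1 and mass $\varepsilon$ in a new class, and let $\varepsilon\to0$.

Let $V^\circ$ be the instance in which the classes of $\mathbf p$ are merged into class 2 and those of $\mathbf q$ into class 3. Its vectors have the form $(v_1,v_2,0)$ in $L$ and $(v_1,0,v_3)$ in $R$.

### 5.1 Random thresholds

For both measures, $I(\mathbf v)=\min_\pi\sum_i v_i\ell_i(\pi)$. For Gini the *loss* is $\ell_i(\pi)=\|\mathbf e_i-\pi\|^2$, and the *prediction* $\pi$ is any real vector. For Entropy it is $\ell_i(\pi)=-\ln\pi_i$, and $\pi$ is a probability vector.

A *rule* uses a nonincreasing function $\xi$ of the share, with values in $[0,1]$. It draws $\tau$ uniformly from $[0,1]$ and sends a vector to the high side ($\chi=1$) if $\tau>\xi$, and to the low side ($\chi=-1$) otherwise. Each side receives a prediction, which may depend on $\tau$. The expected total loss of any rule is an upper bound on $\mathsf{thr}$.

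For a constant $\psi$, the variable $\lambda=\psi(1-2\tau)$ satisfies
$$\mathbb E\lambda=0,\qquad \mathbb E\lambda^2=\psi^2/3,\qquad \mathbb E[\lambda\chi]=-2\psi\,\xi(1-\xi).\tag{5.1}$$
Call an example *misplaced* if it is of class 1 and low, or of class 3 and high. The expected number of misplaced examples of $\mathbf v$ is $\mathrm{err}(\mathbf v)=v_1\xi+v_3(1-\xi)$.

Whenever $0<y<1/2$, we define $z\in(0,1)$ and four related quantities by
$$y=\frac{z^2}{1+z},\qquad u=1-z,\qquad \omega=\frac z{2+z},\qquad g=1+4\omega,\qquad A=\frac{(1+\omega)^2}{4\omega}.$$
Then $\omega+Ay=z$, $A\ge1$, $2y\le z$ and $1+z\le g\le7/3$.

**Lemma 5.1.** *Let $0\le\mu\le4zu/5$ and $\beta=\omega-\mu g/4$. There is a nonincreasing $\xi$ for which $\mathrm{err}(\mathbf v)-\mu|\mathbf v|\xi(1-\xi)$ is at most $\beta v_2$ when $\mathbf v=(v_1,v_2,0)$, and at most $Av_1$ when $\mathbf v=(v_1,0,v_3)$.*

*Proof.* Since $u(2+5z)\le5/2$, we have $\mu g\le2\omega$, so $\beta\ge\omega/2$. Set $\xi=0$ for share 1. Any other vector can be scaled to $(o,1,0)$ or $(o,0,1)$. For it, let $\xi$ be the largest number in $[0,1]$ with
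$$F(o,\xi):=o\xi-\mu(1+o)\xi(1-\xi)\le\beta.$$
As $F$ is nondecreasing in $o$, the function $\xi$ is nonincreasing. The first claim holds by definition.

The second claim reads $F+1-\xi\le Ao$, which is clear if $\xi=1$. Otherwise $F=\beta$. Solving this equation for $o$ turns the claim into
$$\beta(\xi-A)+\xi(1-\xi)\big(1-\mu(A+\beta+1-\xi)\big)\le0.$$
With $w=\xi-(1+\omega)/2$, the left side equals
$$-(\beta/\omega)w^2+\mu\xi(1-\xi)(w+\omega/4-\beta).$$
It is non-positive because $\beta/\omega\ge1/2$, $\mu\xi(1-\xi)\le\omega/2$ and $w+\omega/4-\beta\le w-\omega/4\le w^2/\omega$. □

### 5.2 Gini

A three-class rule has *prices* $(P_1,P_1',P_2,P_3)$ if its expected loss is at most $P_1v_1+P_2v_2$ on every $(v_1,v_2,0)$, and at most $P_1'v_1+P_3v_3$ on every $(v_1,0,v_3)$. Put
$$b_0=\min\{a,b\},\qquad c_0=\min\{a,c\},\qquad s=\frac x{x+b_0},\qquad t=\frac y{y+c_0},$$
$$K(r)=1-(1-r)^2,\qquad Q(t)=\tfrac32-\tfrac32t+3t^2\ \ge\ \max\{\tfrac{21}{16},\ 1+t^2+\tfrac7{32}\}.$$
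The rule is *safe for class 3* if one of the following holds.

- (i) We have $c\le a$, and all predictions have the same third coordinate.
- (ii) The third coordinate never exceeds some $r\in[0,1]$ with $K(r)\le\frac32(1-t)$. Moreover, if $c>a$, then $P_3+K(r)\le Q(t)$.

Safety for class 2 is defined in the same way, using $b$, $s$, $P_2$ and the second coordinate. The next lemma passes from three classes to any number.

**Lemma 5.2.** *We have $\mathsf{thr}(V)\le\frac32I^*$ if some rule is safe for classes 2 and 3 and satisfies*
$$P_1x+P_1'y+P_2b_0+P_3c_0\le3sb_0+3tc_0.\tag{5.2}$$

*Proof.* The loss is a sum over coordinates, so we can convert coordinates 2 and 3 separately into predictions for the classes of $\mathbf p$ and of $\mathbf q$. We treat coordinate 3. Put $t'=y/(y+c)\le t$, $\theta=\|\mathbf q\|/c$ and $Z=c(1-\theta^2)$. Then $Z\ge c-c_0$ and
$$\tfrac32I(y,\mathbf q)=3tc_0+3tt'(c-c_0)+\tfrac32(1-t')Z.$$
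It suffices to show that the last two terms cover $P_3(c-c_0)$ plus the cost of the conversion.

In case (i), predict $\mathbf q/(a+b+c)$. This costs $Zc/(a+b+c)\le(1-t')Z$ more than the best constant prediction for coordinate 3.

In case (ii), replace $\pi_3$ by $\min\{\pi_3,\theta\}\,\mathbf q/\|\mathbf q\|$. The loss of an example outside the classes of $\mathbf q$ does not increase. For an example in these classes, the increase is nondecreasing in $\pi_3\le1$, so we may take $\pi_3=r$. The total increase is then $2r(1-\theta)c$ if $r\le\theta$, and $Z-(1-r)^2c$ otherwise. Both are at most $K(r)Z$, which settles $c\le a$.

If $c>a$, then $t\le1/2$, so $3tt'+\frac32(1-t')\ge Q(t)\ge P_3+K(r)$. The claim now follows from $Z\ge c-c_0$ and $K(r)\le\frac32(1-t')$. □

**Theorem 5.3.** *`LCA` is a $3/2$-approximation for Gini.*

*Proof.* Let $W=1,0,-1$ for an example of class $1,2,3$, respectively. The prediction $\pi(\eta,h)=\big(\frac{1-\eta+h}2,\eta,\frac{1-\eta-h}2\big)$ has loss
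$$\tfrac12(W-h)^2+\tfrac32(\mathbf 1_{W=0}-\eta)^2.$$

Assume $s\ge t$, and suppose first that $y\ge\min\{b_0,c_0\}/2$. If $t<1/3$, then $y<c_0/2$, so $y\ge b_0/2$ and $x/b_0\ge(c_0-y)/(2y)$. This says that $s\ge1-2t$, which also holds when $t\ge1/3$. Cases 1 and 2 deal with this situation.

**Case 1: $t\ge1/2$, or else $t\ge1/4$ and $s\le2/3$.** Let $n_L=x+b_0$, $n_R=y+c_0$ and $T=n_L+n_R$. Predict $(s,b_0/T,c_0/T)$ on the high side and $(t,b_0/T,c_0/T)$ on the low side. Sending each vector to the side where its loss is smaller gives a threshold partition. So we may take as prices the high losses for $L$ and the low losses for $R$. The left side of (5.2) becomes
$$2sb_0+2tc_0+\frac{n_Ln_R}T\big((1-s)^2+(1-t)^2\big).$$
By Cauchy–Schwarz, $sb_0+tc_0\ge\frac{n_Ln_R}T\big(\sqrt{s(1-s)}+\sqrt{t(1-t)}\big)^2$. Hence (5.2) follows from
$$(1-s)(1-2s)+(1-t)(1-2t)\le2\sqrt{s(1-s)t(1-t)}.$$
The left side is convex in $(s,t)$ and the right side is concave. The inequality holds on $[\frac12,1]^2$ and at $(\frac13,\frac13)$, $(\frac12,\frac14)$ and $(\frac23,\frac14)$. The convex hull of these points contains the present case.

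If $c\le a$, condition (i) holds. If $c>a$, then $t\le1/2$ and we take $r=c_0/T\le1/2$. This gives $K(r)\le3/4$ and $P_3+K(r)\le1+t^2+1/9$, so (ii) holds. Class 2 is symmetric.

**Case 2: $t\le1/4$, or else $t\le1/2$ and $s\ge2/3$.** Let $\eta=(1-s)/2\le\min\{t,1/4\}$. Predict $\pi(\eta,s)$ on the high side and $\pi(\eta,2t-1)$ on the low side. Put
$$\Delta=s+1-2t\ge0,\qquad \nu=(s+2t-1)/2\ge0,\qquad w=o(1-\nu)-\nu.$$
The low loss minus the high loss is $\Delta w$ for $(o,1,0)$ and $\Delta(w-1)$ for $(o,0,1)$.

Take $\xi=1/\max\{1,3w\}$, with $\xi=0$ for share 1. Then $\xi w\le1/3$ and $(1-\xi)(1-w)\le w^+/3\le o(1-\nu)/3$. Compared with sending $L$ high and $R$ low, $P_2$ therefore rises by $\Delta/3$ and $P_1'$ by $\Delta(1-\nu)/3$. The left side of (5.2) is
$$\tfrac12sb_0+2(1-t)y+\tfrac32\Big(b_0\big(1-\tfrac32\eta\big)+\frac{\eta^2y}t\Big)+\frac\Delta3\big(b_0+(1-\nu)y\big).$$
Subtracting the right side leaves
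$$b_0\Big(\frac{25\eta}{12}-\frac{1+2t}3\Big)+y\Big(\frac{3\eta^2}{2t}-\frac{2\eta^2}3-\frac{(1-t)(1+2t)}3\Big).$$
If $t>1/4$, then $\eta\le1/6$ and both brackets are negative. If $t\le1/4$, increase $\eta$ to $t$ and use $y\ge b_0/2$. This bounds the expression by
$$b_0(17t-4)/12-y(2-7t)/6\le b_0(4t-1)/2\le0.$$

Since $s\ge1/2$ and $y>0$, we have $b<a$, so (i) holds for class 2. For class 3, condition (ii) holds with $r=1-t$, because $K(r)=1-t^2$ and $P_3=2t^2+\frac32\eta^2\le2t^2+\frac3{32}$.

**Case 3: $y<\min\{b_0,c_0\}/2$.** Scale so that $b_0=1$. Put
$$N=\max\{2,a+c_0\},\quad T=N+1,\quad \mu=\frac{12zu}{5T},\quad \hat z=z-\frac{\mu g}4,\quad h=\frac{N-2\hat z}T,\quad \eta=\frac1T.$$
Take $\xi$ from Lemma 5.1 and predict $\pi(\eta,\chi h+\lambda)$, where $\lambda=\mu(1-2\tau)$. A misplaced example costs an extra $2h$. By (5.1), $\lambda$ changes the expected loss of each example by $\mu^2/6-2h\mu\xi(1-\xi)$. Lemma 5.1 thus gives the prices
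$$P_1=P_3=\tfrac12(1-h)^2+\tfrac32\eta^2+\tfrac16\mu^2,\qquad P_1'=P_1+2hA,$$
$$P_2=\tfrac12h^2+\tfrac32(1-\eta)^2+\tfrac16\mu^2+2h\beta.$$
When $a+c_0=N$, the left side of (5.2) equals
$$U=I(1,\hat z,N-\hat z)+\frac{T\mu^2}6=2(1+z)-\frac{2(1+z+z^2)+G(T)}T,$$
where, with $\kappa=6zug/5<1$,
$$G(T)=\kappa\Big(1-\frac{1+2z}T\Big)+\frac{\kappa^2}{2T^2}-\frac{24z^2u^2}{25}.$$
The function $G$ is increasing for $T\ge3$, and
$$\frac{G(3)}{3u^2}=\frac{4z}{15}+\frac{26-10g+2g^2}{75}\,z^2\ge\frac{4z}{15}+\frac{z^2}6>0.\tag{5.3}$$

For fixed $y$ and a fixed rule, the left side of (5.2) is affine in $(a,c_0)$, and its right side $S$ is concave. If $a+c_0\ge2$, our point lies between $(N/2,N/2)$ and $(N-2y,2y)$. Otherwise it lies in the triangle formed by these two points and $(1,2y)$. So it suffices to check these points.

*The point $(1,1)$.* By (5.3),
$$\frac{2-U}{u^2}\ge\frac23+\frac{4z}{15}+\frac{z^2}6\ge\frac{15+10z}{24},\qquad\text{while}\qquad \frac{2-S}{u^2}=\frac{(1+2z)^2}{(1+z+z^2)(2+2z-z^2)}.$$
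With $\zeta=2z-1$ we have
$$16\big[(15+10z)(1+z+z^2)(2+2z-z^2)-24(1+2z)^2\big]=(101+130z-60z^2-40z^3)\zeta^2+9\zeta+4.$$
This is at least $101\zeta^2+9\zeta+4>0$, so $U\le S$.

*The points $(m,m)$ with $m\ge1$.* Here $T=2m+1$ and
$$T(S-U)=(1+3y-2z)T+2(1+z+z^2)+G(T)-\frac{3T}{m+1-y}-\frac{3y^2T}{m+y}.$$
The derivative in $m$ is at least
$$\frac{2(1-z+z^2)}{1+z}-\frac{3(1-2y)}{(2-y)^2}\ge\frac34-\frac34=0,$$
so the claim follows from $m=1$.

*The point $(N-2y,2y)$.* Since $G\ge0$,
$$T(S-U)\ge(1+2y-2z)T+2(1+z+z^2)-\frac{3T}{T-3y}.$$
The right side increases with $T$. At $T=3$ it is at least $2u^2$, because $1/(1-y)\le1+2y$.

*The point $(1,2y)$.* Moving here from $(1,1)$ lowers the left side of (5.2) by $(1-2y)P_3$ and lowers $S$ by $(1-2y)y/(1+y)$. As $\hat z=\beta+Ay\ge y$, we have $P_3\ge\frac29(1+y+y^2)\ge y/(1+y)$.

It remains to check safety. For class 3 take $r=(N-\hat z)/T+\mu/2<1$. Then $K(r)\le1\le\frac32(1-t)$, and
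$$P_3+K(r)\le1+\frac{1+\hat z^2}{T^2}+\frac{\mu(1+\hat z)}T\le\frac{10}9+\frac{z^2}9+\frac{8zu}{15}<\frac{21}{16}.$$

For class 2, condition (i) holds unless $b>a$. In that case $a=1$ and $T=3$. Take $r=1/3$, so that $K(r)=5/9\le\frac32(1-s)$. We have
$$s-\frac13=\frac{u(1+2z)}{3(2+2z-z^2)}\ge\frac{u(5+4z)}{30},\qquad h\le\frac{u(2+z)}3,\qquad \beta=\frac{z(3-3z+5z^2)}{5(2+z)},\qquad \mu\le\frac15.$$
Substituting these, and using that $Q$ increases on $[1/3,1]$, we get
$$900\big(Q(s)-P_2-\tfrac59\big)\ge(44-205z+240z^2)+z^2(453-1036z+598z^2).$$
Both quadratics have negative discriminant, so (ii) holds. □

### 5.3 Entropy

Put $\delta=\rho-1$ and $I^\circ=I(x,b)+I(y,c)$. We use the identity $I(1,1)=\delta I(1,2)$ and the derivative $\partial I(r,r')/\partial r=\ln(1+r'/r)$. We first treat the case in which class 1 is still largest in $V^\circ$.

**Proposition 5.4.** *If $a\ge\max\{b,c\}$, then $\mathsf{thr}(V^\circ)\le\rho I^\circ$.*

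*Proof.* By Lemma 2.1 we may assume
$$I(b,c)>\delta I^\circ.\tag{5.4}$$

**Step 1: one of $x,y$ is below $\min\{b,c\}/2$.** Suppose not, and say $b\le c$. By monotonicity and concavity, $I^\circ$ is at least the smaller of
$$I(c-b/2,b)+I(b/2,c)\qquad\text{and}\qquad I(b/2,b)+I(c-b/2,c).$$
At $c=b$ both equal $I(b,c)/\delta$. Their derivatives in $c$ are at least $\frac32\ln(1+b/c)$ and $\ln4$, respectively, while that of $I(b,c)$ is $\ln(1+b/c)\le\ln2$. Since $\delta>2/3$, this contradicts (5.4).

By symmetry and scaling, from now on $b=1$ and $y<\min\{1,c\}/2$.

**Step 2: a rule.** Let $N=\max\{2,a+c\}$ and $T=N+1$. We claim that
$$\mathsf{thr}(V^\circ)\le U(N)-(N-a-c)\ln\frac T{N-z},\qquad U(N):=I(1,z,N-z)-\frac{2zu^2}{3N}.\tag{5.5}$$
Put
$$h=\frac{N-2z}T,\qquad \Theta=\ln\frac{N-z}z,\qquad \psi=\frac{2zu}N,\qquad \mu=\frac{2\psi h}\Theta.$$
Since $\Theta\ge2(N-2z)/N$, we have $\mu\le2zu/3$, so Lemma 5.1 supplies $\xi$. With $\lambda=\psi(1-2\tau)$, predict in proportion to
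$$\big((N-z)e^{\lambda},\,1,\,ze^{-\lambda}\big)\ \text{ on the high side},\qquad \big(ze^{\lambda},\,1,\,(N-z)e^{-\lambda}\big)\ \text{ on the low side}.$$
The logarithm of the normalizer is $\ln T+\Lambda(\chi\lambda)$, where $\Lambda(r)=\ln\big(((N-z)e^r+1+ze^{-r})/T\big)$. We have $\Lambda(0)=0$ and $\Lambda'(0)=h$. In terms of the predicted probability $\pi_2$ of class 2,
$$\Lambda''=\pi_2(1-\pi_2)+4z(N-z)\pi_2^2\le\min\{1-\pi_2,\ \pi_2+(N^2-1)\pi_2^2\}\le N/T.$$

By (5.1), $\lambda$ changes the expected loss of each example by at most $N\psi^2/(6T)-\Theta\mu\xi(1-\xi)$. A misplaced example costs an extra $\Theta$. By Lemma 5.1, the total loss is at most
$$(a+c)\ln\frac T{N-z}+\ln T+\Theta z-\frac{\psi hg}2+\frac{N\psi^2}6.$$
Now $h\ge2u/3$ and $g\ge1+z$ give (5.5).

**Step 3: the bound (5.5) is at most $\rho I^\circ$ when $a=\max\{1,c\}$.**

*First let $a=c=1$.* Since $(1+u)\ln(1+u)+(1-u)\ln(1-u)\ge u^2+u^4/6$,
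$$U(2)\le\ln27-u^2(7+z^2)/6.$$
Write $I^\circ=\ln(27/4)-D(w)$, where $w=1-2y=u(1+2z)/(1+z)$. Then $D(0)=D'(0)=0$, and by the AM–GM inequality
$$D''(w)=\frac1{1-w^2}-\frac3{9-w^2}\le\frac1{1-w^2}-\frac13\le\frac23(1-w^2)^{-3/2}.$$
Integrating twice,
$$D(w)\le\frac23\big(1-\sqrt{1-w^2}\big)=\frac{2u^2}3\cdot\frac{(1+2z)^2}{(1+z)(1+z+2z\sqrt{1+zu})}.$$
As $\sqrt{1+zu}\ge1+3zu/7$, the last denominator is at least $B=(1+z)(1+3z)+\frac67z^2(1-z^2)$. Also $(1+2z)^2-B=z^2(1+6z^2)/7\le z^2B/7$. Hence $D(w)\le\frac23u^2(1+z^2/7)$, and $\rho<7/4$ gives $U(2)\le\rho I^\circ$.

*Next let $a=c=m\ge1$.* We show that $\Phi(m)=\rho I^\circ-U(2m)$ is nondecreasing. We have $T=2m+1$ and
$$\Phi'(m)=\rho\ln\Big(1+\frac1{m-y}\Big)+\rho\ln\Big(1+\frac ym\Big)+2\ln\Big(1-\frac{1+z}T\Big)-\frac{zu^2}{3m^2}.$$
Using $\ln(1+r)\ge2r/(2+r)$ for $r\ge0$,
$$\frac T2\Phi'(m)\ge\rho\Big(\frac1{1-2y/T}+y\Big)+T\ln\Big(1-\frac{1+z}T\Big)-\frac u8.$$
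For $j\ge1$, the coefficient of $T^{-j}$ on the right is $\rho(2y)^j-(1+z)^{j+1}/(j+1)$. It is negative, because $(1+z)^{j+1}\ge2^{j+1}z^j$. So the worst case is $T=3$, and we need
$$\rho\Big(\frac3{3-2y}+y\Big)\ge3\ln\frac3{2-z}+\frac{1-z}8.$$
Both sides are convex in $z$. The tangents at $z=1/3$ and $z=3/4$ show that the left side is at least $\rho(0.887+0.76z)$ and at least $\rho(0.543+1.4z)$. At $z=0,\frac12,1$, the right side is below $1.342$, $2.142$, $3.296$, respectively. The first line exceeds these values at $0$ and $\frac12$, and the second at $\frac12$ and $1$. This proves the inequality.

*Finally let $a=1$ and $2y\le c\le1$.* Then
$$I(y,1)-I(y,c)\le y\ln\frac1c\le\frac{y(1-c)}{\sqrt c}\le(1-c)\frac{\sqrt z}2.$$
Since $\ln\frac3{2-z}\ge\ln\frac32+\frac z2\ge0.9\sqrt z\ge\rho\frac{\sqrt z}2$, the claim follows from the case $c=1$.

**Step 4: the case $xy\le c$.** Decrease $x$ and increase $c$ by equal amounts until $a=\max\{1,c\}$. The right side of (5.5) does not change. The condition $xy\le c$ persists, so $I^\circ$ changes at rate $\ln(1+y/c)-\ln(1+1/x)\le0$. Step 3 finishes this case.

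**Step 5: the case $xy>c$.** Here $x>2$ and $N=a+c$. Write $H(r)=I(1,r)$. By concavity $I(y,c)\ge yH(c)$, so (5.4) gives
$$H(c)>\delta\big(H(x)+yH(c)\big)\qquad\text{and}\qquad I^\circ\ge(1+\delta y)H(x).$$
As $x>c$, the first inequality forces $\delta(1+y)<1$. Hence $y<0.378$ and $z<6/7$.

The tangent to $H$ at $3/2$ gives $H(c)\le\ln\frac52+c\ln\frac53\le0.917+0.194x$. This is below $\delta H(x)$ at $x=2$ and at $x=6$, hence on $[2,6]$. Therefore $x>6$, $H(x)>2.87$ and $(N-x)/x\le7y/6$.

Now use $H(N)\le H(x)+(N-x)/x$, $I(z,N-z)\le z(1+\ln(N/z))$ and $1+\ln x\le H(x)$:
$$U(N)\le H(N)+I(z,N-z)\le(1+z)H(x)+\tfrac76z^2+z\ln\tfrac1z\le(1+z)H(x)+1.$$
The last step uses $z\ln(1/z)\le1-z$ and $z<6/7$. Since $z\le(1+4y)/3$, we have $\rho(1+\delta y)-(1+z)>0.36$. Thus $\rho I^\circ-U(N)>0.36\cdot2.87-1>0$. □

**Theorem 5.5.** *`LCA` is a $\rho$-approximation for Entropy.*

*Proof.* Let $E=I(\mathbf p)+I(\mathbf q)$. The chain rule and superadditivity give $I^*=I^\circ+E$ and $\mathsf{thr}(V)\le\mathsf{thr}(V^\circ)+E$. So we need
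$$\mathsf{thr}(V^\circ)\le\rho I^\circ+\delta E.$$
In this proof we measure impurity in bits and scale so that $a=1$. Put $m=\min\{b,c\}$ and $M=\max\{b,c\}$. By Proposition 5.4 and Lemma 2.1 we may assume
$$M>1\qquad\text{and}\qquad I(m,M)>\delta(I^\circ+E).\tag{5.6}$$
Let $E_0(r)$ equal $0$ on $[0,1]$, $I(1,r-1)$ on $[1,2]$, and $r\log_2r$ beyond. Since all class totals are at most 1, we have $E\ge E_0(m)+E_0(M)$. Also $E_0(r)\ge2(r-1)$, and $I^\circ\ge I(1,m)$ by concavity.

We claim that $M<3/2$. Since $I(m,M)-\delta I(1,m)$ increases with $m$, it suffices to treat $m\ge1$. A tangent plane and the bounds above give
$$I(m,M)\le1.322\,m+0.737\,M,\qquad \delta\big(I(1,m)+E_0(m)\big)\ge1.451\,m.$$
So (5.6) implies $\delta E_0(M)<0.737M-0.129$. This is false at $M=3/2$ and at $M=2$. It is then false between them by concavity, and beyond them by comparing slopes.

Thus $M=1+\varepsilon$ with $0<\varepsilon<1/2$. By symmetry assume $b/x\le c/y$, and put $\sigma=\log_2(1+b/x)$. Adding the vector $(\varepsilon,0,0)$ to $L$ makes class 1 largest in $V^\circ$ and raises $I^\circ$ by at most $\varepsilon\sigma$. By Proposition 5.4,
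$$\mathsf{thr}(V^\circ)\le\rho(I^\circ+\varepsilon\sigma).$$
Let $Y=I(1,\varepsilon)/\varepsilon\le E/\varepsilon$. It remains to show that $\rho\sigma\le\delta Y$. This is clear if $\sigma\le1$, since $\delta Y\ge\delta I(2,1)=2$.

If $\sigma>1$, then $b>x$ and $c>y$, which gives $I^\circ\ge x(\sigma+1)+y(\sigma+1)=\sigma+1$. Insert into (5.6) the bounds
$$I(m,M)\le2+\varepsilon+(m-1)^+,\qquad E\ge\varepsilon Y+2(m-1)^+.$$
We obtain $\sigma<1.755+1.378\,\varepsilon-\varepsilon Y$. The function $Y$ is convex in $\varepsilon$, and its tangent at $0.4$ gives $Y\ge4.23-3.04\,\varepsilon$. On $[0,1/2]$ we have
$$(\varepsilon+0.42)(4.23-3.04\,\varepsilon)\ge1.755+1.378\,\varepsilon.$$
Hence $\sigma<0.42\,Y<(\delta/\rho)Y$. □

## 6 Final Remarks

Theorems 3.1 and 3.2 match Theorems 4.1, 5.3 and 5.5, so none of the three constants can be lowered. For Gini and Entropy, a sorting method with a better guarantee must either try several directions or choose its direction from more than the class totals.

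Two questions seem natural. The first is the best ratio achievable with two directions chosen from the class totals. The second is which measures give `LCA` the ratio $I(1,1,1)/I(1,2)$. Gini and Entropy do, while the measures of Theorem 3.2, for large $m$, do not.
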